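# Which Scoring Rules Resist Changes in Voter Perceptions? A Dichotomy for Constructive Control under the $l_\infty$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spatial model of election control of Wu, Estornell, Kong and Vorobeychik, an adversary shifts the perceived position of a target candidate within a budget. We ask which scoring rules make it hard to get the target elected, and how many separately targeted messages remove this protection. We answer both questions for the $l_\infty$ norm, with arbitrarily many real-valued issues and ties broken in the adversary's favor. Fix a non-constant scoring rule for $n$ candidates that gives its top score to exactly $k$ positions. Constructive control with $s\ge1$ messages is in P if $s\ge n-2k+1$, and is NP-complete otherwise. The threshold is the chromatic number of a Kneser graph. For one message, we also approximate the target's best score within an explicit ratio. This ratio is optimal for every rule, assuming the Unique Games Conjecture and P ≠ NP. It equals $\min\{1,2k/(n-1)\}$ for $k$-approval and tends to $2\sqrt2-2$ for Borda.

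## 1 Introduction

Misinformation can change an election without changing what any voter wants. It is enough to change where voters believe a candidate stands. Election designers have little say over such beliefs, but they do choose the voting rule.

Wu et al. [2022] model this attack by placing voters and candidates in a space of issues and letting an adversary move the perceived position of one candidate by a bounded amount. Most versions of their problem are NP-hard when there are many issues and many distinct opinions. The exception is constructive control with two candidates under the $l_\infty$ norm. Their hardness result for constructive control under this norm concerns plurality and needs an unbounded number of candidates.

With two candidates all non-constant scoring rules coincide, so these results do not reveal the role of the rule. We determine that role. We also allow the adversary to divide the electorate into $s$ audiences and send each its own *message*, that is, its own version of the target's position. The original model is the case $s=1$. Throughout, both distances and the budget are measured in $l_\infty$, the number of issues is unrestricted, and ties favor the adversary.

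We show that the complexity of making the target win depends on one feature of the rule: the number $k$ of positions that receive the top score. With $n$ candidates, the problem is in P if $s\ge n-2k+1$, and is NP-complete for every other fixed rule and number of messages. Thus the two-candidate algorithm extends to every rule that gives its top score to at least half of the positions, while plurality and Borda are hard already with three candidates.

We then study maximizing the target's score with one message. This is polynomial if $2k\ge n-1$ and NP-hard otherwise. For every rule we give an approximation algorithm, and we show that improving its ratio is NP-hard under the Unique Games Conjecture (UGC). The table lists some cases for $n\ge3$.

| Rule | Winning with one message | Messages that make winning easy | Ratio for the score (optimal under UGC) |
|---|---|---|---|
| Plurality | NP-complete | $n-1$ | $2/(n-1)$ |
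| Borda | NP-complete | $n-1$ | tends to $2\sqrt2-2$ |
| $k$-approval, $2k<n$ | NP-complete | $n-2k+1$ | $2k/(n-1)$ |
| $k$-approval, $2k\ge n$ (e.g., veto) | in P | $1$ | $1$ |

In this setting, diversity of opinion is therefore not enough to protect an election. *However diverse the voters are, $\max\{1,n-2k+1\}$ messages are as effective as a personal message to every voter, and they are easy to compute.*

**Related Work.** Dichotomies over scoring rules are known for weighted manipulation [Hemaspaandra and Hemaspaandra, 2007] and for control by adding voters [Hemaspaandra et al., 2014]. In the spatial setting, Crama et al. [1995] relate $l_\infty$ product positioning to box intersection. Cleveland et al. [2025] position a candidate without a budget. They prove hardness against one opponent for $1<p<\infty$, and give plurality approximations whose factor is linear in the number of opponents. Their ties go against the moving candidate, so those guarantees are not directly comparable with ours.

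Our dichotomy rests on the theorem of Lovász [1978] on Kneser graphs. Its graph gadgets follow known ideas from constrained bipartite vertex cover [Chen and Kanj, 2003] and restricted homomorphism problems [Brewster and Graves, 2008].

For plurality, our approximation results reduce to two known facts about independent sets in graphs with a given coloring: the algorithm of Hochbaum [1983] and the matching conditional hardness of Feige and Reichman [2015]. We extend both arguments to the nested constraints that a general scoring rule creates. Kumar et al. [2011] give a general passage from integrality gaps to UGC-hardness for related problems. Our rounding uses the extremal intersecting families of Erdős et al. [1985], and Lemma 4 is a metric version of their cycle argument, which goes back to Katona [1972].

## 2 Preliminaries

There are $m$ voters, a target $c_0$, and $N=n-1\ge1$ rivals $c_1,\dots,c_N$, all given as points of $\mathbb{Q}^d$. Voters rank candidates by increasing $l_\infty$ distance, and the initial rankings have no ties. We write $\pi_v(j)\in[N]$ for the position of $c_j$ *among the rivals* in the ranking of voter $v$.

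A scoring rule is a non-increasing function $f:[n]\to\mathbb{Q}$, normalized so that $f(1)>f(n)=0$. Put $w_i=f(i)-f(i+1)$. Let $k$ be the least $i$ with $w_i>0$, which is the number of positions with the top score.

A *message* is a point of the budget cube $B_0=\{x:\|x-c_0\|_\infty\le\epsilon\}$. A voter who receives $x$ ranks the target as if it were at $x$. As in Wu et al. [2022], ties in distance and in total score favor the target. The following problem extends their Real Value Perception Manipulation problem.

**Definition 2.1 ($s$-RVPM).** Given the voters, the candidates and $\epsilon>0$, can we choose at most $s$ messages and send one of them to each voter so that the target wins?

For $i\in[N]$, let $B_{v,i}$ be the closed cube centered at $v$ whose radius is the distance from $v$ to its $i$-th closest rival. It contains exactly $i$ rivals. Put $B_{v,n}=\mathbb{R}^d$. A voter who receives $x$ ranks the target in position $t_v=\min\{i:x\in B_{v,i}\}$. Using brackets for indicators, this voter gives

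$$
\sum_{i=1}^N w_i\,[t_v\le i]\ \text{ to the target},\qquad f(i)-w_i\,[t_v\le i]\ \text{ to its } i\text{-th rival}. \tag{1}
$$

Call a cube *reachable* if it meets $B_0$.

**Lemma 1.** *A family of reachable cubes contains a common message if and only if its members intersect pairwise. Such a message can be found in linear time.*

*Proof.* Pairwise intersecting closed intervals all contain the largest of their left endpoints. Apply this on each issue to the family together with $B_0$. The converse is immediate. ∎

Two cubes that contain a common rival must intersect, and all our algorithms exploit this. The hardness results use the next lemma, which builds elections with prescribed pairs of disjoint cubes. In it, $a_v$ is the best rank that $v$ can give the target, and $b_v$ is a rank that can be obtained without conflicting with any other voter.

**Lemma 2.** *Suppose each element $v$ of a finite set has a permutation $\pi_v$ of $[N]$ and integers $1\le a_v\le b_v\le n$. Suppose each unordered pair of distinct elements has an integer $0\le D_{uv}\le N$ such that*

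$$
\pi_u(j)+\pi_v(j)>D_{uv}\quad\text{whenever }\pi_u(j)<b_u\text{ and }\pi_v(j)<b_v. \tag{2}
$$

*Then we can construct in polynomial time an instance without ties, with one voter for each element, in which $v$ orders the rivals by $\pi_v$ and:*

1. *$B_{v,i}$ is reachable if and only if $i\ge a_v$;*
2. *for $u\ne v$, the cubes $B_{u,i}$ and $B_{v,i'}$ are disjoint if and only if $i<b_u$, $i'<b_v$ and $i+i'\le D_{uv}$.*

The proofs of Lemmas 2 and 4 are in the Supplement.

## 3 Winning the Election

The Kneser graph $KG(N,k)$ has the $k$-subsets of $[N]$ as vertices, with disjoint sets adjacent. Lovász [1978] proved that for $2k\le N$ its chromatic number is $N-2k+2=n-2k+1$. We show that this number of messages separates the hard cases from the easy ones.

### 3.1 Hardness Results

**Theorem 1.** *For every fixed scoring rule and every fixed $s$ with $1\le s\le n-2k$, $s$-RVPM under the $l_\infty$ norm is NP-complete.*

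The hypothesis implies $2k\le N$. A *labeled graph* is a graph $G$ whose vertices carry $k$-subsets of $[N]$, with adjacent vertices carrying disjoint sets. For each label $S$, fix an order $\pi_S$ of the rivals whose first $k$ members form $S$, and let $j_S\in S$ be its $k$-th member.

The *election of $G$* is obtained from Lemma 2. A vertex $z$ with label $S$ becomes a voter with order $\pi_S$, $a_z=k$ and $b_z=k+1$. We set $D=2k$ on edges and $D=0$ on other pairs. Condition (2) holds because adjacent labels are disjoint. Lemmas 1 and 2 give two properties:

- **(A)** Every voter has $t_v\ge a_v$. The vertices that receive the same message and rank the target $k$-th form an independent set.
- **(B)** For every independent set $I$, some message gives $t_z=k$ for all $z\in I$ and $t_v\le b_v$ for all voters $v$.

Both remain true if we add voters with $a_v=b_v$ and with $D=0$ on every pair that involves them. We use such voters to turn winning into a question about the number of vertices won.

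**Lemma 3.** *Let $G$ be a labeled graph. For each label $S$, let the quota $Q_S$ be an integer between $0$ and the number of vertices labeled $S$, and put $Q=\sum_S Q_S$. We can construct in polynomial time an instance of $s$-RVPM with the following properties.*

1. *If some $s$-colorable induced subgraph has exactly $Q_S$ vertices of each label $S$, then the target can win.*
2. *If the target can win, then some set $X$ with $|X|\ge Q$ induces an $s$-colorable subgraph. If moreover $|X|=Q$ and $G$ uses just two labels, which are disjoint, then $X$ meets both quotas exactly.*

*Proof.* Define a reference ballot for each vertex. Among the vertices labeled $S$, exactly $Q_S$ insert the target into $\pi_S$ at position $k$, and the others insert it at position $k+1$.

For each of these ballots, add $n-1$ padding voters to the election of $G$, whose reference ballots are its nontrivial cyclic shifts. A padding voter orders the rivals as its ballot does, and $a_v=b_v$ is the position of the target on that ballot. Under the reference ballots, every candidate occupies every position equally often. So all candidates have the same score $F$, which is also the average score in any outcome.

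For the first claim, apply (B) to each color class and send the resulting message to that class. Send any of these messages to the remaining voters. Up to renaming vertices with equal labels, every voter ranks the target at least as high as on its reference ballot. By (1), the target scores at least $F$ and each rival scores at most $F$.

For the second claim, let $X$ be the set of vertices that rank the target $k$-th, and let $X_S$ be its part with label $S$. By (A), the messages give a proper $s$-coloring of $G[X]$. By (A) and (1),

$$
\operatorname{score}(c_0)\le F+w_k(|X|-Q),\qquad
\operatorname{score}(c_j)\ge F-w_k\sum_{S:\,j_S=j}(|X_S|-Q_S).
$$

A winner scores at least $F$, so $|X|\ge Q$. If $|X|=Q$, no rival can score more than $F$. Two disjoint labels have different $j_S$, so in that case $|X_S|\ge Q_S$ for both labels, and equality follows. ∎

*Proof of Theorem 1.* The problem is in NP, since by Lemma 1 each coordinate of a message can be taken to be an endpoint of a side of one of the cubes.

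*Case $s=1$.* We reduce from Clique. Let $H=(U,E)$ be a graph and let $\kappa$ be the required clique size. We may assume $\kappa\le|U|$ and $\binom{\kappa}{2}\le|E|$. Put $M=|E|+1$. Give each $z\in U$ the weight $\mu_z=M$ and each $z\in E$ the weight $\mu_z=1$, and let $W$ be the total weight.

Fix disjoint labels $S,S'$. For each $z\in U\cup E$, the graph $G$ has a set $A_z$ of $\mu_z$ vertices labeled $S$ and a set $A'_z$ of $\mu_z$ vertices labeled $S'$. Join $A_z$ completely to $A'_z$. Also join $A_e$ completely to $A'_u$ whenever $u$ is an endpoint of $e$. Set

$$
Q_S=\kappa M+\binom{\kappa}{2},\qquad Q_{S'}=W-Q_S .
$$

Independent sets of $G$ have size at most $W=Q$. Those of size $W$ are exactly the sets $\bigcup_{z\in Z}A_z\cup\bigcup_{z\notin Z}A'_z$, where $Z\subseteq U\cup E$ contains both endpoints of each of its edges. Since $M>|E|$, such a set meets the quotas exactly when $Z$ has $\kappa$ vertices and $\binom{\kappa}{2}$ edges. By Lemma 3, the target can win if and only if $H$ has a $\kappa$-clique.

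*Case $s\ge2$.* Given a graph $H$ and $r\le|V(H)|$, it is NP-hard to decide whether deleting $r$ vertices can make $H$ $s$-colorable [Lewis and Yannakakis, 1980]. We reduce from this problem.

By Lovász's theorem, $KG(N,k)$ is not $s$-colorable. Fix an edge-minimal subgraph $K$ that is not $s$-colorable, and remove one edge $SS'$ to obtain $K^-$. Then $K^-$ is $s$-colorable, and each of its $s$-colorings gives $S$ and $S'$ the same color.

To build $G$, start with the vertices of $H$, all labeled $S$, and no edges. For each edge $uv$ of $H$, oriented arbitrarily, add a copy of $K^-$ with its natural labels. Identify its vertex $S$ with $u$, and join its vertex $S'$ to $v$. The result is a labeled graph. An assignment of colors to $u$ and $v$ extends to this gadget exactly when the two colors differ. Let each quota be the number of vertices with that label, except that $Q_S$ is smaller by $r$.

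Suppose $|P|=r$ and $H-P$ is $s$-colorable. In each gadget, give any deleted endpoints temporary colors so that the two endpoints differ, and extend the coloring. This colors $G-P$, which meets the quotas. So the target can win.

Conversely, if the target can win, some $s$-colorable induced subgraph omits at most $r$ vertices of $G$. Replace each omitted vertex outside $V(H)$ by an endpoint of its gadget. This gives a set $P\subseteq V(H)$ with $|P|\le r$. Every edge of $H-P$ has an intact gadget, so $H-P$ is $s$-colorable. ∎

### 3.2 Sufficiently Many Messages

At the threshold, the adversary no longer has to choose between voters.

**Theorem 2.** *Let $s^*=\max\{1,n-2k+1\}$. Under the $l_\infty$ norm, some manipulation with at most $s^*$ messages simultaneously maximizes the target's score and minimizes every rival's score, among manipulations with any number of messages. It can be found with $O(mn(d+\log n))$ arithmetic operations. Hence $s$-RVPM is in P for $s\ge s^*$, even when $n$ and $f$ are part of the input.*

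*Proof.* Let $S_v=\{j:\pi_v(j)\le k\}$. Following Kneser's coloring, put voter $v$ in audience $\min\{s^*,\min S_v\}$.

Any two sets $S_v$ in one audience intersect. In an audience $j<s^*$ they both contain $j$. In audience $s^*$ they are $k$-subsets of $\{s^*,\dots,N\}$, which has $n-s^*\le2k-1$ elements.

Let $i_v$ be the least $i\ge k$ for which $B_{v,i}$ is reachable. This cube contains every $c_j$ with $j\in S_v$. So the cubes $B_{v,i_v}$ of one audience intersect pairwise, and Lemma 1 gives a message in all of them. Send it to that audience.

If $w_i>0$, then $i\ge k$. Hence every indicator in (1) that has positive weight and equals $1$ under some message now equals $1$. This proves optimality for all scores at once, and it only remains to check whether the target wins. The running time is dominated by computing and sorting the distances. ∎

The number $s^*$ cannot be lowered for any rule. If $2k\le N$, consider the election of $KG(N,k)$ itself. Each voter separately can be made to rank the target $k$-th. By (A) and Lovász's theorem, achieving this for all voters takes $n-2k+1$ messages.

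**Corollary 1.** *For a fixed scoring rule, constructive control with one message under the $l_\infty$ norm is in P if $2k\ge n$, and is NP-complete otherwise.*

## 4 Maximizing the Score

We now return to one message and ask how many points it can earn.

**Definition 4.1 (Max-Score).** Given the voters, the candidates and $\epsilon>0$, find one message that maximizes the target's total score when sent to all voters.

The approximation ratio is the value of a small zero-sum game. For $\tau\in\{1,\dots,\lfloor n/2\rfloor\}$ and $i\in[N]$, define

$$
q^\tau_i=\begin{cases}0,& i<\tau,\\ i/N,&\tau\le i<n-\tau,\\ 1,& i\ge n-\tau.\end{cases}
$$

For a probability distribution $\lambda$ on the values of $\tau$, let $q^\lambda=\sum_\tau\lambda_\tau q^\tau$. For $b\in[n]$, let $\Phi_b(q)=f(b)+\sum_{i<b}w_iq_i$. Define

$$
\rho(f)=\max_\lambda\ \min_{b\in[n]}\ \frac{2\,\Phi_b(q^\lambda)}{f(1)+f(b)}. \tag{3}
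$$

This number can be computed by linear programming. Taking $b=1$ shows that $\rho(f)\le1$.

### 4.1 Hardness Results

**Theorem 3.** *For every fixed scoring rule with $2k<n-1$, Max-Score under the $l_\infty$ norm is NP-hard.*

*Proof.* By (A) and (B), the optimum in the election of a labeled graph $G$ is $|V(G)|f(k+1)$ plus $w_k$ times the independence number of $G$.

Since $N\ge2k+1$, the sets $\{ik+1,\dots,ik+k\}$, taken modulo $2k+1$ for $0\le i\le2k$, form a cycle of length $2k+1$ in $KG(N,k)$. Given any graph $H$, replace each edge by a path of length $2k+1$. Label all original vertices by one set of this cycle, and label each path by going once around the cycle.

Subdividing an edge twice raises the independence number by exactly one [Poljak, 1974]. So the independence number has risen by $k|E(H)|$, and the optimum determines the independence number of $H$. ∎

**Theorem 4.** *Assume the UGC. For every fixed scoring rule $f$ and every constant $\rho'$ with $\rho(f)<\rho'\le1$, it is NP-hard to approximate Max-Score under the $l_\infty$ norm within the ratio $\rho'$.*

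The reduction uses rankings that come from a circle. Let $\delta$ be the distance on the circle $\mathbb{R}/2N\mathbb{Z}$. For $\theta\in\mathbb{Z}_{2N}$ and $j\in[N]$, put

$$
\pi_\theta(j)=\delta\bigl(\theta,\,2j+\tfrac12\bigr)+\tfrac12 .
$$

For each $i\in[N]$, exactly one of the two points $\theta\pm(i-\frac12)$ has the form $2j+\frac12$. Thus $\pi_\theta$ is a permutation of $[N]$. The triangle inequality gives

$$
\pi_\theta(j)+\pi_{\theta'}(j)>\delta(\theta,\theta'). \tag{4}
$$

Call a function $h:\mathbb{Z}_{2N}\to[n]$ *admissible* if $h(\theta)+h(\theta')>\delta(\theta,\theta')$ for all $\theta,\theta'$.

**Lemma 4.** *Let $h$ be admissible, and let $p_i$ be the fraction of points $\theta$ with $h(\theta)\le i$. Then some distribution $\lambda$ satisfies $p_i\le q^\lambda_i$ for all $i\in[N]$.*

*Proof of Theorem 4.* Khot and Regev [2008] showed that the UGC implies the following for every $\eta>0$. It is NP-hard to distinguish graphs $G=(V,E)$ with an independent set of size at least $(\frac12-\eta)|V|$ from graphs whose independent sets all have size at most $\eta|V|$.

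Write $\rho=\rho(f)$. By the minimax theorem, the minimizing player in (3) has a rational optimal mixed strategy. Divide its probability of $b$ by $f(1)+f(b)$ and clear denominators. This gives nonnegative integers $\nu_1,\dots,\nu_n$, not all zero, such that

$$
\sum_b\nu_b\Phi_b(q^\lambda)\le\rho\Lambda\quad\text{for all }\lambda,\qquad\text{where }\Lambda=\sum_b\nu_b\,\frac{f(1)+f(b)}2. \tag{5}
$$

For each $z\in V$, $\theta\in\mathbb{Z}_{2N}$ and $b\in[n]$, create $\nu_b$ voters of type $(z,\theta,b)$, with order $\pi_\theta$, $a_v=1$ and $b_v=b$. Between voters of types $(z,\theta,b)$ and $(z',\theta',b')$, set $D=\delta(\theta,\theta')$ if $zz'\in E$, and $D=0$ otherwise. By (4), Lemma 2 applies. Below we divide total scores by $2N|V|$.

Suppose $I$ is independent and $|I|\ge(\frac12-\eta)|V|$. Choose $B_{v,1}$ for voters whose vertex is in $I$, and $B_{v,b_v}$ for all others. These cubes are reachable and intersect pairwise. By Lemma 1, some message scores at least

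$$
\sum_b\nu_b\Bigl((\tfrac12-\eta)f(1)+(\tfrac12+\eta)f(b)\Bigr)\ge(1-2\eta)\Lambda .
$$

Suppose instead that all independent sets have size at most $\eta|V|$, and fix any message. Let $h_z(\theta)$ be the least $t_v$ among the voters of types $(z,\theta,\cdot)$ that have $t_v<b_v$. If there is no such voter, let $h_z(\theta)=n$. Cubes that contain the message intersect, so Lemma 2 gives

$$
h_z(\theta)+h_{z'}(\theta')>\delta(\theta,\theta')\qquad\text{for all }zz'\in E\text{ and all }\theta,\theta'.
$$

Therefore the vertices that share one inadmissible function form an independent set. There are $n^{2N}$ functions, so $h_z$ is inadmissible for at most $n^{2N}\eta|V|$ vertices. The voters of each such vertex give at most $\sum_b\nu_bf(1)\le2\Lambda$ points per value of $\theta$.

Now let $h_z$ be admissible, and take $p$ and $\lambda$ from Lemma 4. A voter of type $(z,\theta,b)$ gives at most $f(\min\{h_z(\theta),b\})$. The average of this quantity over $\theta$ is $\Phi_b(p)\le\Phi_b(q^\lambda)$. By (5), the voters of $z$ give at most $\rho\Lambda$ points per value of $\theta$ on average.

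The score is thus at most $(\rho+2n^{2N}\eta)\Lambda$. For small enough $\eta$, this is less than $\rho'(1-2\eta)\Lambda$. ∎

### 4.2 A Matching Algorithm

**Theorem 5.** *Max-Score under the $l_\infty$ norm has a deterministic polynomial-time $\rho(f)$-approximation, even when $n$ and $f$ are part of the input.*

*Proof.* Introduce a variable $y_{v,i}\in[0,1]$ for each reachable cube with $i\le N$, and solve

$$
\max\ \sum_{v,i}w_i\,y_{v,i}\qquad\text{subject to}\qquad y_{u,i}+y_{v,i'}\le1\quad\text{whenever }B_{u,i}\cap B_{v,i'}=\emptyset .
$$

By (1), the value of this program is at least the optimal score. It is the edge relaxation of weighted independent set, so an optimal solution with values in $\{0,\frac12,1\}$ can be found in polynomial time [Nemhauser and Trotter, 1975].

Replace each $y_{v,i}$ by the largest $y_{v,i'}$ with $i'\le i$. The solution stays feasible, because subsets of disjoint cubes are disjoint, and its value does not decrease. Let $\alpha_v$ be the first index with $y_{v,i}\ge\frac12$, and let $\beta_v$ be the first with $y_{v,i}=1$. In either case use $n$ if there is no such index. Voter $v$ contributes $(f(\alpha_v)+f(\beta_v))/2$ to the objective.

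For each $\tau\in\{1,\dots,\lfloor n/2\rfloor\}$ and each rival $c_j$, select the following cubes:

- all cubes of value $1$;
- the cubes $B_{v,i}$ of value $\frac12$ with $i\ge n-\tau$;
- the cubes $B_{v,i}$ of value $\frac12$ with $\tau\le i<n-\tau$ that contain $c_j$.

Any two selected cubes $B_{u,i}$ and $B_{v,i'}$ intersect. If one has value $1$, this follows from feasibility. Otherwise $i,i'\ge\tau$. If one of these indices is at least $n-\tau$, then $i+i'>N$, so the cubes share a rival. In the remaining case both contain $c_j$.

By Lemma 1, each pair $(\tau,j)$ yields a message in all the selected cubes. The algorithm returns the best of these $O(n^2)$ messages.

To bound its score, draw $\tau$ from an optimal $\lambda$ in (3), and independently draw $j$ uniformly. A cube $B_{v,i}$ of value $\frac12$ contains $i$ rivals, so it is selected with probability $q^\lambda_i$. Fix a voter, and abbreviate $\alpha=\alpha_v$, $\beta=\beta_v$ and $\rho=\rho(f)$. The expected score from this voter is at least $f(\beta)+\sum_{\alpha\le i<\beta}w_iq^\lambda_i$. Subtracting $\rho$ times the voter's contribution to the objective leaves

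$$
\Delta(\alpha)=(1-\rho)f(\beta)+\sum_{\alpha\le i<\beta}w_i\Bigl(q^\lambda_i-\frac\rho2\Bigr).
$$

Equation (3) with $b=\beta$ gives $\Delta(1)\ge0$. Note that $q^\lambda_i$ is non-decreasing in $i$. If $\alpha=\beta$ or $q^\lambda_\alpha\ge\rho/2$, every term of $\Delta(\alpha)$ is nonnegative. Otherwise the terms with $i<\alpha$ are nonpositive, so $\Delta(\alpha)\ge\Delta(1)\ge0$. Summing over the voters proves the theorem. ∎

**Corollary 2.** *If $2k\ge n-1$, then $\rho(f)=1$, so Max-Score under the $l_\infty$ norm is solvable exactly in polynomial time. For $k$-approval, $\rho(f)=\min\{1,2k/N\}$. For Borda,*

$$
\rho(f)=\min_{\xi\in\{0,\frac1N,\dots,1\}}\frac{2-2\xi+\xi^2+\xi/N}{2-\xi},
$$

*which is at least $2\sqrt2-2$ and tends to this value as $n\to\infty$.*

*Proof.* If $2k\ge N$, then $q^1_i=i/N\ge\frac12$ whenever $w_i>0$. Hence $2\Phi_b(q^1)\ge f(1)+f(b)$ for every $b$.

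For $k$-approval with $2k<N$, the quotient in (3) is $1$ for $b\le k$ and $2q^\lambda_k$ for $b>k$. The largest possible value of $q^\lambda_k$ is $k/N$.

For Borda, every $w_i$ equals $1$. The differences $q^1_i-q^\tau_i$ are nonnegative for $i<n-\tau$, are nonpositive afterwards, and sum to zero. Their partial sums are therefore nonnegative, so $\tau=1$ is optimal against every $b$. Substituting $\xi=(b-1)/N$ gives the formula. Without the term $\xi/N$, the quotient equals $(2-\xi)+2/(2-\xi)-2$. Its minimum on $[0,1]$ is $2\sqrt2-2$, attained at $\xi=2-\sqrt2$. ∎

Corollaries 1 and 2 differ exactly when $n=2k+1$. For example, under plurality with three candidates, the adversary can maximize the target's votes in polynomial time, yet deciding whether the target can win is NP-complete. The difficulty lies in taking the right number of votes from each rival.

## 5 Conclusion

Under the $l_\infty$ norm with favorable tie-breaking, two voters can make incompatible demands only if the sets of rivals that they rank at the relevant top positions are disjoint. Coloring these sets determines how many messages make constructive control easy. Choosing intersecting families of them determines, under the UGC, how well the best score for one message can be approximated. A proof of the UGC was recently announced [OpenAI, 2026]. It would make Theorem 4 unconditional, and no other theorem here uses the conjecture.

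Our hardness results are worst-case statements and use many issues. Our algorithms rely on the intersection property of cubes and on ties favoring the adversary, so we make no claim about other norms or tie-breaking conventions. We also leave open the optimal approximation ratio with $s$ messages when $1<s<n-2k+1$.

## Supplementary Materials

## A Missing Proofs

### A.1 Proof of Lemma 2

Define the increasing function

$$
g_v(i)=\begin{cases}i,& 1\le i<b_v,\\ i+n,& b_v\le i\le n,\end{cases}
$$

and write $g_{vj}=g_v(\pi_v(j))$. Since $D_{uv}<n$, condition (2) says that $g_{uj}+g_{vj}\ge D_{uv}+1$ for all $j$. Likewise, the condition in the second claim of the lemma is equivalent to $g_u(i)+g_v(i')\le D_{uv}$.

Set $c_0=0$, $\epsilon=n$ and $R=3n$. There are two kinds of issues.

- *One issue for each voter $v$.* Voter $v$ is at $R+n+g_v(a_v)$, rival $c_j$ is at $n+g_v(a_v)-g_{vj}$, and all other voters are at $0$.
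- *One issue for each pair of voters, ordered arbitrarily as $(u,v)$.* Voter $u$ is at $R+D_{uv}+1$, voter $v$ is at $-R$, rival $c_j$ is at $g_{vj}$, and all other voters are at $0$.

We first compute the distances. All rival coordinates lie in $[-R,R]$, so a voter at $0$ differs from any rival by at most $R$. On its own issue, $v$ differs from $c_j$ by exactly $R+g_{vj}$. On the issue of $(u,v)$, voter $v$ differs from $c_j$ by $R+g_{vj}$, and voter $u$ differs from it by $R+D_{uv}+1-g_{vj}\le R+g_{uj}$. Hence

$$
\|v-c_j\|_\infty=R+g_{vj}.
$$

So $v$ orders the rivals by $\pi_v$, and $B_{v,i}$ has radius $R+g_v(i)$ for $i\le N$.

We also have $\|v-c_0\|_\infty=R+n+g_v(a_v)$. The number $n+g_v(a_v)$ either equals $n+a_v$ with $a_v<b_v$, or exceeds $2n$. In neither case is it a value of $g_v$, so there are no ties.

Both claims are immediate for $B_{v,n}=\mathbb{R}^d$. The other cubes project onto the issues as follows.

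- On an issue where $v$ is at $0$, the projection of $B_{v,i}$ contains $[-R,R]$.
- On the issue of $v$, it has left endpoint $n+g_v(a_v)-g_v(i)\le R$ and extends past $R$.
- On the issue of $(u,v)$, the projection of $B_{u,i}$ has left endpoint $D_{uv}+1-g_u(i)\le n$ and extends past $R$. That of $B_{v,i'}$ has right endpoint $g_v(i')>0$ and extends below $-R$.

Only the projection on the voter's own issue can miss $[-n,n]$. It does so exactly when $g_v(i)<g_v(a_v)$, that is, when $i<a_v$. This proves the first claim.

Every projection meets $[-R,R]$. So cubes of $u$ and $v$ can be separated only on an issue where neither voter is at $0$, which must be the issue of that pair. There the projections are disjoint exactly when $g_v(i')<D_{uv}+1-g_u(i)$. This proves the second claim. ∎

### A.2 Proof of Lemma 4

We first show that

$$
p_i+p_{i'}\le\frac{i+i'}N\qquad\text{if } i+i'\le N\text{ and }p_i,p_{i'}>0. \tag{6}
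$$

Let $Y=\{\theta+N:h(\theta)\le i\}$. Let $Y^+$ consist of the points of $\mathbb{Z}_{2N}$ within distance $N-i-i'$ of $Y$. Each point of $Y^+$ is at distance at least $i+i'$ from some $\theta$ with $h(\theta)\le i$. By admissibility, $h>i'$ on $Y^+$.

Since $p_{i'}>0$, the set $Y^+$ is not the whole cycle. So each of the $N-i-i'$ unit steps that enlarge the nonempty set $Y$ to $Y^+$ adds at least two points. Thus

$$
2Np_i+2(N-i-i')\le|Y^+|\le2N-2Np_{i'},
$$

which is (6). Taking $i'=i$ gives

$$
p_i\le i/N\qquad\text{for } i\le N/2. \tag{7}
$$

Next we show that

$$
p_{N-\ell}\le1-\frac{\ell}{i}\,p_i\qquad\text{for }1\le i\le\ell<N/2. \tag{8}
$$

This is trivial if $p_i=0$, and it follows from (7) if $p_{N-\ell}=0$. Otherwise, (6) and (7) give

$$
p_{N-\ell}\le1-\frac{\ell-i}{N}-p_i\le1-\frac{\ell-i}{i}\,p_i-p_i=1-\frac{\ell}{i}\,p_i .
$$

The integers $\ell$ with $1\le\ell<N/2$ are $1,\dots,\lfloor n/2\rfloor-1$. For these, put $L_\ell=\max_{i\le\ell}Np_i/i$. The numbers $L_\ell$ are non-decreasing, and by (7) they lie in $[0,1]$. So there is a distribution $\lambda$ with $\Pr_\lambda[\tau\le\ell]=L_\ell$, whose remaining mass is on $\tau=\lfloor n/2\rfloor$. The definition of $q^\tau$ and (8) give

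$$
q^\lambda_\ell=\frac{\ell}{N}L_\ell\ge p_\ell,\qquad q^\lambda_{N-\ell}=1-\frac{\ell}{N}L_\ell\ge p_{N-\ell}.
$$

The only indices not yet covered are $N$ and, when $N$ is even, $N/2$. For these, $q^\lambda_N=1\ge p_N$, and $q^\lambda_{N/2}=\frac12\ge p_{N/2}$ by (7). ∎
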